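# A Sharp Width Threshold for Sparsely Activated Adversarial Training

Claude

*Autonomous unpublished manuscript*

## Abstract

Shifted ReLU activations speed up adversarial training because few neurons fire on each input. We determine how few they can be. Take $n$ randomly labelled random points on the sphere in dimension $\log n\ll d\le n^{o(1)}$, and an adversary who may move each point by an angle $\theta$. We give an explicit curve $\alpha_\theta(\beta)$ such that $n^{\alpha_\theta(\beta)}$ is the threshold width for fitting the data robustly with $n^\beta$ activated neurons. Below this width, every such network whose hidden layer is near its Gaussian initialization has robust training accuracy at most $1/2+o(1)$, whatever its output weights. Above it, adversarial training of the output layer fits every point robustly. In particular, at width $m=n^{1+o(1)}$, robustness forces $m^{1-o(1)}$ neurons to fire on every input.

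## 1 Introduction

Adversarial training [MMS+18] alternates between attacking the current network and taking a gradient step on the attacked inputs. Its convergence near random initialization was analyzed in [GCL+19, ZPD+20]. Gao, Qin, Song and Wang [GQSW22], following [SYZ21], proposed making each iteration cheaper. They raise the threshold of the ReLU, locate the firing neurons by half-space reporting, and compute with those neurons only. They state a bound of $o(m)$ activated neurons per input at width $m=\mathrm{poly}(d,(n/\epsilon)^{1/\gamma})$, where $\gamma$ measures the separation of the data.

The value of such a saving depends on how much $m$ must grow to obtain it, and earlier work does not settle this. Laws of robustness [BLN21, BS21, Shm26] relate size to the Lipschitz constant, without reference to the number of firing neurons. The attack on lazy networks in [WUMA22] concerns a fixed output scale and inputs independent of the initialization. The capacity bounds for sparse networks in [LSJ+26] assume bounded weights.

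The closest work lies in two other areas. Sparse random expansions are known to amplify input noise [BS14], and Kanerva's sparse distributed memory has been analyzed under its Hebbian storage rule [Kan88, Cho87]. These analyses do not exclude better output weights. For near-neighbor search, [ALRW17] determines the space–time trade-off of hashing data structures. Such structures may compare a query with stored points, whereas a network can only add the outputs of its neurons. This leaves the following question.

> *At a given width, how many neurons must fire in a robust network near initialization?*

We determine the exponent.

- We prove a lower bound that holds for all output weights and all training algorithms that keep the hidden layer near initialization. It covers the networks of [GQSW22].
- We show that adversarial training of the output layer attains this bound against any adversary.
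- We show that our definition of "near initialization" is as permissive as it can be.

### 1.1 Main Result

Fix $\theta\in(0,\pi/4)$, and put $c=\cos\theta$, $s=\sin\theta$ and $\beta_*=s^2/(4-s^2)$. Define

$$
\alpha_\theta(\beta)=\begin{cases}\beta+\big(\sqrt{1+\beta}-s\sqrt\beta\big)^2/c^2,&0\le\beta\le\beta_*,\\[2pt] 1+\tfrac12(1-\beta)\tan^2\theta,&\beta_*\le\beta\le1.\end{cases}
$$

This function decreases continuously from $1/c^2$ to $1$.

Throughout, $d/\log n\to\infty$ and $d=n^{o(1)}$. Hidden weights are initialized as $\mathcal N(0,I_d)$. A network is *lazy* if each hidden neuron has moved by $o(\sqrt{\log n})$ (Definition 3.1).

**Theorem 1.1 (Lower bound).** Fix $\beta\in(0,1)$, $0<\alpha<\alpha_\theta(\beta)$ and $\epsilon>0$, and let $m\le n^\alpha$. Draw $n$ points of $S^{d-1}$ and $n$ labels in $\{\pm1\}$ uniformly and independently. With probability $1-o(1)$, every lazy network of width $m$ that robustly classifies at least $(1/2+\epsilon)n$ points activates more than $n^\beta$ neurons on every input.

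**Theorem 1.2 (Upper bound).** Fix $\beta\in(0,1)$ and $\alpha>\alpha_\theta(\beta)$, and let $m=\lceil n^\alpha\rceil$. Take any points with $\max_{i\ne j}|\langle x_i,x_j\rangle|=o(1)$ and any labels. There is a threshold $\tau=\Theta(\sqrt{\log n})$ such that, with probability $1-o(1)$:

1. No input activates more than $n^\beta$ neurons.
2. For every $\epsilon>0$ and every adversary, Algorithm 1 has average robust hinge loss at most $\epsilon$ over $T=\lceil4dmn^\beta/\epsilon^2\rceil$ iterations.

Random points satisfy the hypothesis of Theorem 1.2. With the worst-case adversary and $\epsilon<1/n$, some iterate classifies all points robustly, so the two theorems match. For example, at $\theta=30^\circ$ the threshold width for $\sqrt n$ activated neurons is $n^{13/12}$.

The ends of the curve show what robustness costs.

- At width $n^{1+o(1)}$, sparse activation gives no polynomial saving, for any fixed $\theta>0$.
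- The least width exponent that permits every $\beta>0$ is $\sec^2\theta$.
- Without an adversary, every pair $\alpha>1$, $\beta>0$ is feasible, by Theorem 1.2 with small $\theta$.

For comparison, the curve of [ALRW17] in this notation is $\sqrt\beta+c\sqrt{\alpha-1}=s$. It agrees with ours at $\beta=0$, but at $\alpha=1$ it allows $\beta=s^2$, where networks need $\beta=1$.

**Roadmap.** Section 2 outlines the proofs, and Section 3 sets up the model and tools. Section 4 constructs a sparse robust network. Section 5 proves Theorem 1.1. Section 6 proves Theorem 1.2 and discusses the cost of an iteration. Section 7 concludes.

## 2 Technique Overview

**Technique I: Two thresholds and a high-pass filter.** A neuron fires above one threshold and stores the labels of the training points that exceed a second. This combines Hebbian storage with the asymmetric filters of [ALRW17]. We remove the low-degree Hermite components of the storage rule, which makes the interference from different points essentially uncorrelated for every labelling.

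**Technique II: Robustness forces a margin.** We assume nothing about the output weights, so a bound on them must come from robustness. A nonnegative function on a sphere cannot have a harmonic component of moderate degree much larger than its mean. This is the idea behind the level-$k$ inequalities [OD14, §9.5]. At a suitable degree $o(\log n)$, the components of different neurons are nearly orthogonal and cannot cancel. Hence a network of constant sign on a cap has a mean at least comparable to a weighted norm of its output weights.

**Technique III: Light and heavy pairs.** We bound the correlation of these means with random labels. Most neuron–point pairs enjoy square-root cancellation. Pairs in which one point accounts for most of a neuron's activity do not. Balancing the two kinds gives the two branches of $\alpha_\theta$.

## 3 Preliminaries

### 3.1 Notations

Let $L=\ln n$ and $\mathcal X=S^{d-1}$. The width is always $n^{O(1)}$. We write $A\lesssim B$ for $A\le n^{o(1)}B$, and $A\approx B$ if this holds in both directions. Thus powers of $d$ and $L$ are $\approx1$. A quantity is *negligible* if it is $n^{-\omega(1)}$, and *whp* means with probability $1-o(1)$. All estimates are uniform over neurons, inputs and lazy networks.

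Fix a sequence $\kappa\to0$ with $\kappa\ge1/L+3\sqrt{L/d}$, and set

$$J=2\big\lceil L/\sqrt{\ln(1/\kappa)}\big\rceil,\qquad q=L/J .$$

Then $J$ is even, $J=o(L)$ and $q\to\infty$. For every constant $C>0$,

$$(Cq)^J\approx1,\qquad (C\sqrt\kappa)^J\text{ is negligible}.\tag{1}$$

### 3.2 Network function

Let $\sigma_h(z)=(z+h)\mathbf 1[z>0]$, so that $\sigma_0$ is the ReLU. For $z\ne0$,

$$\sigma_h(z)=z+h+\sigma_{-h}(-z).\tag{2}$$

**Definition 3.1 (Lazy networks).** Fix numbers $\tau_{r,0},h_r$ of absolute value $O(\sqrt L)$ for $r\in[m]$, and a radius $\Delta=o(\sqrt L)$. Draw $w_{r,0}\sim\mathcal N(0,I_d)$ independently of each other and of the data. A *lazy network* is any function

$$f(x)=\ell(x)+\sum_{r=1}^ma_r\,\sigma_{h_r}(\langle w_r,x\rangle-\tau_r),\qquad \|w_r-w_{r,0}\|+|\tau_r-\tau_{r,0}|\le\Delta ,$$

where $a\in\mathbb R^m$ and the affine function $\ell$ are arbitrary.

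To recover the model of [GQSW22], absorb its constant input coordinate and its biases into the thresholds, condition on these, and multiply preactivations by $2\sqrt{m/3}$. Both of its activations, $\max\{z,\tau\}$ and $z\mathbf 1[z>\tau]$, are then covered for every shift $\tau=O(\sqrt{L/m})$. Its movement bound $Km^{-3/5}$ becomes $\Delta=O(Km^{-1/10})$, which is $O(1)$ at the widths it considers. We use none of that paper's results.

Standard Gaussian estimates give, whp,

$$\|w_{r,0}\|=(1+o(1))\sqrt d,\qquad|\langle w_{r,0},w_{r',0}\rangle|=O(\sqrt{dL})\quad(r\ne r').\tag{3}$$

On this event every neuron has output $O(\sqrt d)$ on $\mathcal X$.

### 3.3 Robust loss

Let $B_i=\{x\in\mathcal X:\langle x,x_i\rangle\ge c\}$. This is the ball of Euclidean radius $2\sin(\theta/2)$ around $x_i$ in $\mathcal X$. Point $i$ is *robustly classified* if $y_if>0$ on $B_i$.

An *adversary* sees the network and chooses points $\tilde x_i\in B_i$. The *robust hinge loss* is $\frac1n\sum_i(1-y_if(\tilde x_i))_+$, and the worst-case adversary maximizes it.

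### 3.4 Activated neuron set

Define

$$Q_f(x)=\{r:\langle w_r,x\rangle>\tau_r\},\qquad k_0=\sum_r\exp\big(-(\tau_{r,0})_+^2/2\big).$$

**Lemma 3.2.** Whp, $|Q_f(x)|+1\approx k_0+1$ for all lazy $f$ and all $x\in\mathcal X$.

*Proof.* Take a $1/(2\sqrt d)$-net of $\mathcal X$ of size $e^{O(dL)}$, and let $x'$ be the net point nearest to $x$. By (3), $|Q_f(x)|$ lies between the two counts

$$\#\{r:\langle w_{r,0},x'\rangle>\tau_{r,0}\pm(\Delta+1)\}.$$

Each is a sum of independent indicators with mean $\mu\approx k_0$. By Chernoff's bound it lies in $[\mu/2-4u,\,2\mu+4u]$ with probability at least $1-2e^{-u}$. Take $u=CdL\approx1$ with $C$ large, and apply a union bound. ∎

### 3.5 Training algorithm

**Algorithm 1.** Use $f(x)=\sum_ra_r(\langle w_{r,0},x\rangle-\tau)_+$, starting from $a=0$, with step size $\eta_0=\epsilon/(4dn^\beta)$. Repeat $T$ times:

1. Obtain $\tilde x_1,\dots,\tilde x_n$ from the adversary.
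2. Evaluate each $f(\tilde x_i)$ using the neurons in $Q_f(\tilde x_i)$.
3. For each $i$ with $y_if(\tilde x_i)<1$ in step 2, and each $r\in Q_f(\tilde x_i)$, add $\frac{\eta_0}{n}y_i(\langle w_{r,0},\tilde x_i\rangle-\tau)$ to $a_r$.

This is the loop of [GQSW22], with the gradient step taken in the output layer.

### 3.6 Tools from previous work

**Fact 3.3 (Gaussian space; [OD14, Ch. 11]).**

(a) A polynomial $P$ of degree at most $J$ in a standard Gaussian satisfies $\|P\|_p\le p^{J/2}\|P\|_2$ for $p\ge2$.

(b) Let $w\sim\mathcal N(0,I_d)$, let $e$ be a unit vector and let $\Pi$ be an orthogonal projection. If $\chi$ is orthogonal to all polynomials of degree below $J$, then $\|\mathbb E[\chi(\langle w,e\rangle)\mid\Pi w]\|_2\le\|\Pi e\|^J\|\chi\|_2$.

**Fact 3.4 (The sphere; [AH12, Ch. 2], [MW82]).** Let $z$ be uniform on the unit sphere of $\mathbb R^D$, where $D=d-1$, and let $e,e'$ be unit vectors.

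(a) The density $\gamma_D(t)$ of $\langle e,z\rangle$ is proportional to $(1-t^2)^{(D-3)/2}$, and $\gamma_D(0)=\Theta(\sqrt d)$. The density of $\zeta=\sqrt D\langle e,z\rangle$ is $\approx e^{-\zeta^2/2}$ for $|\zeta|=O(\sqrt L)$. Also $\Pr[\zeta>u]\le e^{-u^2/2}$ for $u\ge0$.

(b) The Gegenbauer polynomials are $G_j(t)=\mathbb E(t+\mathrm i\sqrt{1-t^2}\,\xi)^j$, where $\xi$ is a coordinate of a uniform unit vector in $\mathbb R^{D-1}$. They satisfy

$$(1-t^2)G_j''-(D-1)tG_j'=-j(j+D-2)G_j.$$

(c) Let $N_j\ge\binom{D+j-2}{j}$ be the dimension of the degree-$j$ spherical harmonics. The functions $Z_j=\sqrt{N_j}G_j$ form an orthonormal basis of $L^2(\gamma_D)$. Each $Z_j(\langle e,z\rangle)$ is a harmonic of degree $j$, and

$$\mathbb E[Z_j(\langle e',z\rangle)\mid\langle e,z\rangle]=G_j(\langle e,e'\rangle)Z_j(\langle e,z\rangle).$$

(d) A spherical harmonic $Y$ of degree $J\le D$ satisfies $\|Y\|_p\le p^J\|Y\|_2$ for $p\ge2$.

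**Fact 3.5.** If $\deg P<J$ and $|u|\ge1$, then $|P(u)|\le J^2(2|u|)^J\int_{-1}^1|P|$.

Indeed, the $j$-th Legendre coefficient of $P$ is at most $(j+\frac12)\int_{-1}^1|P|$ in absolute value, and the $j$-th Legendre polynomial is at most $(2|u|)^j$ in absolute value at $u$.

## 4 Existence of a Sparsely Activated Robust Network

We work under the hypotheses of Theorem 1.2, with $\kappa\ge\max_{i\neq j}|\langle x_i,x_j\rangle|$. Section 4.1 chooses the thresholds, Section 4.2 analyzes one random neuron, and Section 4.3 assembles the network.

### 4.1 Choice of thresholds

**Lemma 4.1.** There are $\beta'\in(0,\beta)$ and $t,u,v>0$ with

$$t^2=\alpha-\beta',\qquad u=ct+sv,\qquad cv\le st,\qquad 2\eta:=\beta'-\max\{v^2,\,1-u^2+2v^2\}>0 .$$

*Proof.* Choose $\beta'\in(0,\beta)$ with $\alpha>\alpha_\theta(\beta')$. Then $t>t_0:=\sqrt{\alpha_\theta(\beta')-\beta'}$.

If $\beta'\le\beta_*$, then $ct_0+s\sqrt{\beta'}=\sqrt{1+\beta'}$. Take $v$ slightly below $\sqrt{\beta'}$, so that $u^2>1+\beta'$. Both terms of the maximum are then below $\beta'$. Moreover $\sqrt{\beta'}\le s\sqrt{1+\beta'}$, which is equivalent to $c\sqrt{\beta'}\le st_0$.

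If $\beta'>\beta_*$, then $t_0^2=(1-\beta')(1+c^2)/(2c^2)$. Take $v=cst_0/(1+c^2)$. Then $cv\le st$ and $v^2=s^2(1-\beta')/(2+2c^2)<\beta'$. Finally, $1-(ct_0+sv)^2+2v^2=\beta'$ and $u>ct_0+sv$. ∎

These conditions imply $ct\le u\le t/c$ and $u\ge v/s>v$.

Put $\tau=t\sqrt{2L}$ and $\chi_0(g)=\mathbf 1[g>u\sqrt{2L}]$. For standard Gaussians $\xi,g$ with correlation $z$, let

$$U=(\xi-\tau)_+,\qquad K(z)=\mathbb E[U\chi_0(g)].$$

By Slepian's inequality, $K$ is nondecreasing.

For fixed $z\in[0,c]$ we have $z\le\min\{t/u,u/t\}$. Hence the Gaussian density on the quadrant $\{\xi\ge\tau,\ g\ge u\sqrt{2L}\}$ is largest at the corner, and

$$K(z)\approx n^{-I(z)},\qquad I(z)=\frac{t^2-2ztu+u^2}{1-z^2},\qquad I'(z)=-\frac{2(t-zu)(u-zt)}{(1-z^2)^2}.\tag{4}$$

So $I$ decreases strictly from $I(0)=t^2+u^2$ to $I(c)=t^2+v^2$.

Let $P$ be the Hermite projection of $\chi_0$ onto degrees below $J$, and let $\chi=\chi_0-P$. Hölder's inequality and Fact 3.3(a) give

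$$\|P\|_2^2=\mathbb E[\chi_0P]\le(\mathbb E\chi_0)^{1-1/q}q^{J/2}\|P\|_2 .$$

By (1) and Fact 3.3(a), $\|P\|_{2q}\lesssim n^{-u^2}$. Also $\|U\|_{q/(q-1)}\lesssim n^{-t^2}$. Therefore, for any correlation between $\xi$ and $g$,

$$\mathbb E\big[U\,(|P(g)|+P(g)^2)\big]\lesssim n^{-t^2-u^2}\le n^{-\Omega(1)}K(c).\tag{5}$$

### 4.2 Moments of one neuron

Define $H(w)=\sum_jy_j\chi(\langle w,x_j\rangle)$ and $\Lambda=\max\{1,n^{1-u^2+v^2}\}$.

**Lemma 4.2.** Let $x\in B_i$ and $w\sim\mathcal N(0,I_d)$. Put $U=(\langle w,x\rangle-\tau)_+$ and $K_x=K(\langle x,x_i\rangle)\ge K(c)$. Then

$$y_i\,\mathbb E[UH]=(1+o(1))K_x,\qquad\mathbb E[UH^2]\lesssim\Lambda K_x .$$

*Proof.* Write $z_j=\langle x,x_j\rangle$ and $g_j=\langle w,x_j\rangle$. Call $j$ *near* if $|z_j|>\sqrt{2\kappa}$, and *far* otherwise. If $N$ indices are near, then

$$N\sqrt{2\kappa}\le\Big\|\sum_{j\text{ near}}\mathrm{sgn}(z_j)x_j\Big\|\le\sqrt{N+N^2\kappa}.$$

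Thus $N\le1/\kappa\le L$. For $j\ne i$ we have $z_j\le s+\kappa\le(s+c)/2<c$, so $K(z_j)\le n^{-\Omega(1)}K(c)$ by (4).

By (5), the near indices therefore contribute $(1+o(1))K_x$ to $y_i\mathbb E[UH]$. By Fact 3.3(b) and (1), the far indices contribute a negligible amount. This proves the first assertion.

For the second, write $H=H_{\rm near}+H_{\rm far}$ and use $\chi^2\le2\chi_0+2P^2$. Cauchy–Schwarz and (5) give $\mathbb E[UH_{\rm near}^2]\lesssim K_x$.

For far $j$ we have $z_j=o(1)$, so (4), (5) and monotonicity give $\mathbb E[U\chi(g_j)^2]\lesssim n^{-t^2-u^2}$. For distinct far $j,l$, the projection of $x_j$ onto $\mathrm{span}(x,x_l)$ has norm $O(\sqrt\kappa)$. Since $\|U\chi(g_l)\|_2=O(1)$, Fact 3.3(b) shows that $\mathbb E[U\chi(g_j)\chi(g_l)]$ is negligible. Hence

$$\mathbb E[UH_{\rm far}^2]\lesssim n^{1-t^2-u^2}\lesssim\Lambda K(c).\qquad∎$$

### 4.3 Assembling the network

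**Theorem 4.3.** Whp there is $a^*\in[-1,1]^m$ such that $f^*(x)=\sum_ra_r^*(\langle w_{r,0},x\rangle-\tau)_+$ satisfies $y_if^*\ge1$ on $B_i$ for every $i$.

*Proof.* Let $M=n^\eta\Lambda$, and define

$$\tilde H(w)=H(w)\,\mathbf 1\big[|H(w)|\le M,\ \|w\|\le2\sqrt d\big],\qquad a_r^*=\tilde H(w_{r,0})/M .$$

Fix $x\in B_i$ and let $Y=y_iU\tilde H$. The first truncation changes the mean by at most $\mathbb E[UH^2]/M=o(K_x)$. The second changes it by $O(n)e^{-\Omega(d)}$, which is negligible. Thus

$$\mathbb EY=(1+o(1))K_x,\qquad|Y|\le2\sqrt d\,M,\qquad\mathbb EY^2\lesssim\Lambda K_x .$$

Lemma 4.1 gives $mK_x/M\gtrsim n^\eta$. By Bernstein's inequality, $y_if^*(x)\ge mK_x/(2M)\ge2$ except with probability $\exp(-n^{\eta-o(1)})$.

The function $f^*$ is $2m\sqrt d$-Lipschitz. Nets of mesh $1/(2m\sqrt d)$ in the caps have $e^{O(dL)}=\exp(n^{o(1)})$ points in total, so a union bound finishes the proof. ∎

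## 5 The Lower Bound

We now work under the hypotheses of Theorem 1.1. Section 5.1 gives definitions. Sections 5.2 and 5.3 bound output weights by local means of the network. Section 5.4 turns these bounds into a margin, and Section 5.5 bounds the correlation with random labels. Section 5.6 combines the two.

### 5.1 Definitions

Note that $c^2\alpha<1$, and in particular $m\le n^2$.

Apply (2) to every neuron with $\tau_{r,0}<0$. This changes the affine term and preserves the law of the initial weights. It alters $f$ only on hyperplanes, which are null for all measures used below. So we may assume $\tau_{r,0}\ge0$. Put

$$p_r=e^{-\tau_{r,0}^2/2},\qquad V(a)=\Big(\sum_rp_ra_r^2\Big)^{1/2},\qquad\|a\|_*=\max\{\|a\|_\infty,V(a)\}.$$

With $k_0$ computed before the reflection, $\sum_rp_r\le k_0$.

Whp, (3) holds and $g_{ri}:=\langle w_{r,0},x_i\rangle$ satisfies $|g_{ri}|\le3\sqrt L$ for all $r,i$. We work on this event.

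Call $x$ *regular* if $\max_r|\langle w_{r,0},x\rangle|\le6\sqrt L$. For regular $x$, the projection of $w_r$ onto $x^\perp$ has length $(1+o(1))\sqrt d$. The directions $e_r$ of these projections satisfy $|\langle e_r,e_{r'}\rangle|=O(\kappa)$ for $r\ne r'$.

Let $S(x,\varphi)=\{x\cos\varphi+z\sin\varphi:z\perp x,\ \|z\|=1\}$, and let $\mathbb E_{x,\varphi}$ be the uniform average over this set. With $\varphi_0=1/d$, define

$$\mathbb E_if=\mathbb E_{x'\sim S(x_i,\theta-\varphi_0)}\,\mathbb E_{x',\varphi_0}f .$$

By rotational symmetry, $\mathbb E_i$ is a mixture of the averages $\mathbb E_{x_i,\varphi}$ with $\varphi\in[\theta-2\varphi_0,\theta]$. In particular it is supported in $B_i$.

**Claim 5.1.**

(a) If $|t|=O(\kappa)$, then $\sup_{j\ge J}|G_j(t)|$ is negligible.

(b) For $t\sim\gamma_D$, we have $|\mathbb E[t_+Z_J(t)]|=\Omega(d^{-2})$.

*Proof.* The variable $\xi$ of Fact 3.4(b) has

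$$\mathbb E\xi^J=\frac{(J-1)!!}{\prod_{0\le l<J/2}(D-1+2l)}\le\Big(\frac J{D-1}\Big)^{J/2}.$$

Since $|t+\mathrm i\sqrt{1-t^2}\xi|\le\min\{1,|t|+|\xi|\}$, we get $|G_j(t)|\le(|t|+\sqrt{J/(D-1)})^J$ for $j\ge J$. Now (1) gives (a).

For (b), integrate the differential equation against $t_+\gamma_D(t)$. This gives

$$(J-1)(J+D-1)\,\mathbb E[t_+Z_J]=-\gamma_D(0)Z_J(0).$$

Moreover $Z_J(0)^2=N_J(\mathbb E\xi^J)^2\ge((J-1)!!)^2/J!\ge1/J$. Since $J\le d$, (b) follows. ∎

### 5.2 Upper bound on the largest output weight

**Lemma 5.2.** Let $f$ be lazy with $\|a\|_\infty=1$, and suppose $a_r=-1$ for some $r$. Let $x$ be regular and $\varphi\in[\theta/2,\theta]$. If $f\ge0$ on $S(x,\varphi)$, then $\mathbb E_{x,\varphi}f\gtrsim1$.

*Proof.* Let $\zeta=\sqrt D\langle e_r,z\rangle$ and $\bar f(\zeta)=\mathbb E_{x,\varphi}[f\mid\zeta]\ge0$. Expand every other neuron in the basis $Z_j$. Fact 3.4(c) and Claim 5.1(a) give

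$$\bar f(\zeta)=P(\zeta)-\sigma_h(b(\zeta-\zeta_0))+E(\zeta).$$

Here $P$ is a polynomial of degree below $J$, $\|E\|_2$ is negligible, $b=\Theta(1)$ is positive, and $|h|,|\zeta_0|=O(\sqrt L)$. If $\zeta_0<0$, use (2), absorb the affine part into $P$, and replace $\zeta$ by $-\zeta$. So assume $\zeta_0\ge0$.

On $I_0=[-\sqrt J,0]$ the middle term vanishes and the density of $\zeta$ is $\approx1$. Hence

$$\int_{I_0}|P|\lesssim\mathbb E\bar f+\|E\|_2.$$

Let $I_1$ be the unit interval starting at $\zeta_0+(|h|+1)/b=O(\sqrt L)$. There the neuron has output at least $1$, so $P\ge1-E$. This interval has probability $n^{-O(1)}$, so it contains a point where $|E|\le1/2$ and thus $P\ge1/2$.

Rescale $I_0$ to $[-1,1]$. Fact 3.5 and (1) give

$$\tfrac12\le J^2\,\big(O(\sqrt q)\big)^J\int_{I_0}|P|\lesssim\mathbb E\bar f+\|E\|_2 .$$

Since $\|E\|_2$ is negligible, the lemma follows. ∎

### 5.3 Upper bound on the weights of neurons at their threshold

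Call neuron $r$ *critical at $x$* if $|\langle w_r,x\rangle\cos\varphi_0-\tau_r|\le d^{-10}$.

**Lemma 5.3.** Let $f$ be lazy with $\|a\|_\infty\le1$, and let $x$ be regular. If $f\ge0$ on $S(x,\varphi_0)$, then

$$\Big(\sum_{r\text{ critical at }x}a_r^2\Big)^{1/2}\lesssim\mathbb E_{x,\varphi_0}f+\frac1n .$$

*Proof.* Let $F(z)=f(x\cos\varphi_0+z\sin\varphi_0)$. Neuron $r$ is the function $\sigma_{h_r}(b_rt+\delta_r)$ of $t=\langle e_r,z\rangle$, with $b_r=\Theta(d^{-1/2})$. Let $\hat\sigma_r$ be its coefficient on $Z_J$.

Suppose first that $\delta_r=0$. The jump contributes nothing to $\hat\sigma_r$, because $J$ is even and positive. Claim 5.1(b) then gives $|\hat\sigma_r|=\Omega(d^{-5/2})$. A shift $|\delta_r|\le d^{-10}$ changes the neuron in $L^2$ by at most

$$|\delta_r|+O\big(|h_r|\sqrt{d|\delta_r|}\big)=O(d^{-4}).$$

Hence $|\hat\sigma_r|\ge d^{-3}$ for every critical neuron.

The degree-$J$ component of $F$ is $F_J=\sum_ra_r\hat\sigma_rZ_J(\langle e_r,z\rangle)$. By Claim 5.1(a), the Gram matrix of the functions $Z_J(\langle e_r,z\rangle)$ differs negligibly from the identity. Therefore

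$$\|F_J\|_2^2\ge\tfrac12d^{-6}\sum_{r\text{ critical}}a_r^2 .$$

Let $M=\mathbb EF+1/n$. The linear part cancels in $F(z)+F(-z)$, so this sum equals $2\mathbb EF+O(m\sqrt d)$. As $F\ge0$, we get $\|F\|_\infty\le n^{O(1)}M$. Hölder's inequality and Fact 3.4(d) now give

$$\|F_J\|_2^2=\mathbb E[FF_J]\le M^{1-1/q}\|F\|_\infty^{1/q}\,q^J\|F_J\|_2\lesssim M\|F_J\|_2 .$$

The two displays prove the lemma. ∎

### 5.4 Robustness implies a margin

To use Lemma 5.3, we need every large set of neurons to act on almost all caps.

**Lemma 5.4.** Whp, every set $R\subseteq[m]$ with $1\le|R|\le2n^{c^2\alpha}$ satisfies

$$\max_{r\in R}g_{ri}=\sqrt{2\ln|R|}+o(\sqrt L)\quad\text{for all but }o(n)\text{ indices }i .$$

*Proof.* Fix weights satisfying (3) and fix $R$. Write $x_i=g/\|g\|$ with $g$ standard Gaussian.

Compare the variables $\langle w_{r,0},g\rangle/\sqrt d$, $r\in R$, with independent standard Gaussians, using the Sudakov–Fernique inequality in both directions. Their maximum has mean $\sqrt{2\ln|R|}+o(\sqrt L)$. Its variance is $O(1)$ by Gaussian concentration. Also $\|g\|/\sqrt d\to1$ in probability. So each $i$ fails independently with probability $o(1)$, uniformly in $R$.

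By Hoeffding's inequality, the number of failures exceeds its mean by $n/L$ with probability at most $e^{-2n/L^2}$. There are only $\exp(O(n^{c^2\alpha}L))$ sets $R$, and $c^2\alpha<1$. ∎

**Proposition 5.5.** Fix $\eta>0$. Whp the following holds for every lazy $f$ with $\min_ra_r=-\|a\|_\infty<0$. Among the indices $i$ such that $f\ge0$ on $B_i$, all but $o(n)$ satisfy

$$\mathbb E_if\ge n^{-2\eta}\|a\|_* .$$

*Proof.* Scale so that $\|a\|_\infty=1$. If $V(a)<n^\eta$, apply Lemma 5.2 to each average in the mixture $\mathbb E_i$. From now on assume $V(a)\ge n^\eta$.

*Step 1: A set of similar neurons.* Neurons with $|a_r|<1/m$ contribute at most $1$ to $V(a)^2$. Sort the others by $\lfloor\log_2|a_r|\rfloor$ and $\lfloor\tau_{r,0}\rfloor$. There are $O(L^{3/2})$ classes. So there are a class $R$ and numbers $A\le1$, $\tau\ge0$ and $p=e^{-\tau^2/2}$ with

$$|a_r|\ge A\ \text{ and }\ \tau_{r,0}\in[\tau,\tau+1)\quad(r\in R),\qquad A^2|R|p\gtrsim V(a)^2 .$$

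In particular $|R|p\ge n^\eta$, and so $1/p\le m$.

*Step 2: Neurons acting on a given cap.* Put $N=\lceil p^{-c^2}\rceil\le2n^{c^2\alpha}$, and choose $\lfloor|R|/N\rfloor$ disjoint subsets of $R$ of size $N$. By Lemma 5.4 and Markov's inequality, for all but $o(n)$ indices $i$ at least half of these subsets contain a neuron with

$$g_{ri}=c\tau+o(\sqrt L).$$

Fix such an $i$ with $f\ge0$ on $B_i$. We obtain a set $R_i\subseteq R$ of at least $|R|p^{c^2}/8$ neurons with this property.

*Step 3: Many are critical together.* Draw $x'$ uniformly from $S(x_i,\theta-\varphi_0)$, with direction $z\perp x_i$. A neuron $r\in R_i$ is critical at $x'$ exactly when $\zeta_r=\sqrt D\langle e_r,z\rangle$ lies in a certain interval. This interval has length $\Theta(d^{-10})$ and center

$$(\tau-c^2\tau)/s+o(\sqrt L)=s\tau+o(\sqrt L).$$

By Fact 3.4(a), the event has probability $\approx p^{s^2}$.

If two distinct neurons of $R_i$ are both critical, then $\zeta_r+\zeta_{r'}\ge2s\tau-o(\sqrt L)$. Since $\|e_r+e_{r'}\|^2=2+o(1)$, this has probability $\lesssim p^{2s^2}$.

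Let $Y$ count the critical neurons in $R_i$. Then $\mathbb EY\gtrsim|R|p\ge n^\eta$ and $\mathbb EY^2\lesssim(\mathbb EY)^2$. By the Paley–Zygmund inequality, $Y\ge\mathbb EY/2$ with probability $\gtrsim1$. By Fact 3.4(a), $x'$ is irregular with probability at most $1/n$. So, with probability $\gtrsim1$, Lemma 5.3 gives

$$\mathbb E_{x',\varphi_0}f+1/n\gtrsim A\sqrt{|R|p}\gtrsim V(a).$$

For all other $x'$ we have $\mathbb E_{x',\varphi_0}f\ge0$. Hence $\mathbb E_if\gtrsim V(a)=\|a\|_*$. ∎

### 5.5 Upper bound on the correlation with random labels

Let $X_{ri}=\mathbb E_i\,\sigma_{h_r}(\langle w_r,\cdot\rangle-\tau_r)$. Let $\mathcal G\subset\mathbb R^n$ consist of the vectors $(\sum_ra_rX_{ri})_{i\le n}$ arising from lazy networks with $\|a\|_*\le1$. This set does not depend on the labels. Define

$$\pi_{ri}=\exp\Big(-\frac{(\tau_{r,0}-cg_{ri})_+^2}{2s^2}\Big),\qquad\Phi=\frac1n\sum_{r,i}\pi_{ri}\min\Big\{1,\frac{\pi_{ri}}{np_r}\Big\}.$$

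**Lemma 5.6.** $\displaystyle\mathbb E_y\sup_{G\in\mathcal G}\frac1n\sum_iy_iG_i\lesssim\Phi+\sqrt\Phi+\frac1n$.

*Proof.* Under each average in the mixture $\mathbb E_i$, the preactivation of neuron $r$ has the form

$$cg_{ri}-\tau_{r,0}+o(\sqrt L)+(s+o(1))\zeta,$$

with $\zeta$ as in Fact 3.4(a). Hence $|X_{ri}|\lesssim\pi_{ri}$.

Since $\zeta$ has bounded density, $X_{ri}$ is $O(\sqrt L)$-Lipschitz in $(w_r,\tau_r)$. At a total cost $\lesssim1/n$, we may therefore restrict each $(w_r,\tau_r)$ to a $1/(mn)$-net of its allowed set. Each net has $e^{O(dL)}$ points.

Call $(r,i)$ *heavy* if $\pi_{ri}>np_r$, and *light* otherwise. Since $\|a\|_\infty\le1$, the heavy pairs contribute $\lesssim\Phi$.

Let $M_r$ be the maximum over the $r$-th net of $|\frac1n\sum_{i:(r,i)\text{ light}}y_iX_{ri}|$. The sub-Gaussian maximal inequality gives

$$\mathbb E_yM_r^2\lesssim n^{-2}\sum_{i:(r,i)\text{ light}}\pi_{ri}^2 .$$

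Since $V(a)\le1$, the light pairs contribute at most $(\sum_rM_r^2/p_r)^{1/2}$. This has expectation $\lesssim\sqrt\Phi$. ∎

**Lemma 5.7.** There is $\eta\in(0,1/10]$, depending only on $\alpha,\beta,\theta$, such that $k_0\le n^{\beta+\eta}$ implies $\Phi\le n^{-8\eta}$ whp.

*Proof.* For $\nu\in(0,1]$ put $\lambda=c^2\nu(1+\nu)/(1+c^2\nu)\in(0,1)$. Unconditionally, each $g_{ri}$ is a standard Gaussian $g$. So

$$\mathbb E\pi_{ri}^{1+\nu}\le\Pr[cg>\tau_{r,0}]+\mathbb E\,e^{-(1+\nu)(\tau_{r,0}-cg)^2/(2s^2)}\le2p_r^{(1+\nu)/(1+c^2\nu)}=2p_r^{1+\nu-\lambda}.$$

Use $\min\{1,x\}\le x^\nu$, as in Gallager's random coding bound [Gal65], and then concavity:

$$\mathbb E\Phi\le2n^{-\nu}\sum_rp_r^{1-\lambda}\le2n^{-\nu}m^\lambda k_0^{1-\lambda}.\tag{6}$$

The inequality $\lambda\alpha+(1-\lambda)\beta<\nu$ is equivalent to

$$\alpha<\beta+\frac1{c^2}\Big(c^2-\frac\beta\nu+\frac{(1+\beta)s^2}{1+\nu}\Big).$$

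If $\beta\le\beta_*$, take $\nu=\sqrt\beta/(s\sqrt{1+\beta}-\sqrt\beta)\in(0,1]$. Otherwise take $\nu=1$. In both cases the right side equals $\alpha_\theta(\beta)$.

Thus $10\eta:=\nu-\lambda\alpha-(1-\lambda)\beta$ is positive, and (6) gives $\mathbb E\Phi\le2n^{-9\eta}$. Markov's inequality finishes the proof. ∎

### 5.6 Proof of Theorem 1.1

Take $\eta$ from Lemma 5.7. If $k_0>n^{\beta+\eta}$, Lemma 3.2 applied to the original, unreflected network gives the theorem. So assume $k_0\le n^{\beta+\eta}$. We show that whp no lazy network robustly classifies more than $n/2+o(n)$ points.

Let $\psi(x)=\min\{1,n^{2\eta}x_+\}$. We claim that whp

$$\sup_{\ell\text{ affine},\ G\in\mathcal G}\Big|\frac1n\sum_iy_i\,\psi(\ell(x_i)+G_i)\Big|=o(1).\tag{7}$$

All $|G_i|$ are at most $n^3$. Truncate each $\ell(x_i)$ to $[-2n^3,2n^3]$ and round it down to a multiple of $1/n$. This changes each value of $\psi$ by $o(1)$. The rounded vector is determined by the position of $\ell$ in an arrangement of $n^{O(1)}$ hyperplanes in $\mathbb R^{d+1}$, so it takes $e^{O(dL)}$ values.

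Fix one rounded vector and one sign for the absolute value. By the contraction principle [LT91] and Lemmas 5.6 and 5.7, the supremum over $G$ has expectation $\lesssim n^{2\eta}n^{-4\eta}$ over the labels. Changing one label changes this supremum by at most $2/n$. McDiarmid's inequality and a union bound add $O(\sqrt{dL/n})$, which proves (7).

Now let $f$ be lazy with $a\ne0$. Negating both $f$ and the labels preserves (7), so we may assume $\min_ra_r=-\|a\|_\infty$. Scale so that $\|a\|_*=1$. The average under $\mathbb E_i$ of an affine function is an affine function of $x_i$. Hence (7) applies to the vector $(\mathbb E_if)_i$.

By Proposition 5.5, $\psi(\mathbb E_if)=1$ at all but $o(n)$ robustly classified positive points. At every robustly classified negative point, $\psi(\mathbb E_if)=0$. If $a=0$, the same statements hold after multiplying $f$ by a large constant.

Let $n_+$ count the positive labels, and let $n_{\rm err}$ count the points that are not robustly classified. Then

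$$o(n)\ge\sum_iy_i\psi(\mathbb E_if)\ge n_+-n_{\rm err}-o(n).$$

Since $n_+=n/2+o(n)$ whp, we get $n_{\rm err}\ge n/2-o(n)$. ∎

## 6 Running Time

Section 6.1 bounds the number of iterations, and Section 6.2 the cost of each. Section 6.3 shows that the lower bound fails as soon as neurons may move farther.

### 6.1 Convergence analysis

*Proof of Theorem 1.2.* Take $\tau$ from Section 4. Then $k_0\approx n^{\beta'}$, and Lemma 3.2 gives part 1.

For part 2 we use the online gradient descent argument of [GCL+19, ZPD+20]. Let $\mathcal L_j(a)$ be the hinge loss on the points chosen in iteration $j$. It is convex in $a$, and $\mathcal L_j(a^*)=0$ by Theorem 4.3. By part 1 and (3), its subgradients have squared norm at most $\Gamma=4dn^\beta$. Therefore

$$\|a^{(j+1)}-a^*\|^2\le\|a^{(j)}-a^*\|^2-2\eta_0\mathcal L_j(a^{(j)})+\eta_0^2\Gamma .$$

Summing over $j$ and using $\|a^*\|^2\le m$,

$$\frac1T\sum_{j=1}^T\mathcal L_j(a^{(j)})\le\frac m{2\eta_0T}+\frac{\eta_0\Gamma}2\le\epsilon .\qquad∎$$

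### 6.2 Cost per training iteration

The forward and backward passes of [GQSW22] evaluate every activated neuron on each of the $n$ attacked inputs. The two theorems determine the exponent of this cost.

**Corollary 6.1.** Let the data be random as in Theorem 1.1, and let $m=\lceil n^\alpha\rceil$. Whp:

- If $\alpha<\alpha_\theta(\beta)$, an iteration at any lazy network of robust accuracy at least $1/2+\epsilon$ makes more than $n^{1+\beta}$ neuron evaluations, whichever data structure finds the neurons.
- If $\alpha>\alpha_\theta(\beta)$, the passes of Algorithm 1 make at most $n^{1+\beta}$ neuron evaluations per iteration.

The second count excludes the cost of the attack and of locating the activated neurons. The first holds even if both are free.

### 6.3 Sharpness of the movement radius

The following example is a redundant version of the one-neuron-per-point construction in [BLN21].

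**Proposition 6.2.** Fix $\eta\in(0,1)$, and let $k=\lceil n^\eta\rceil$ and $m=nk$. Take data as in Theorem 1.2. Whp there is a ReLU network with a common threshold $\Theta(\sqrt L)$ and $\|w_r-w_{r,0}\|=O(\sqrt L)$ that robustly classifies every point. It activates at most $2k$ neurons at each point of $\bigcup_iB_i$.

*Proof.* Let $C=12/(c-s)$ and $\tau=C\sqrt L\,(c+s)/2$. Assign $k$ neurons to each $i$, with $w_r=w_{r,0}+C\sqrt L\,x_i$ and $a_r=y_i$.

By Lemma 3.2, at every $x$ only $n^{o(1)}$ neurons have $|\langle w_{r,0},x\rangle|>3\sqrt L$. Each of them has output $O(\sqrt d)$.

Let $x\in B_i$ and consider the remaining neurons. Those assigned to $i$ have output at least $3\sqrt L$. Those assigned to $j\ne i$ are inactive, because $\langle x,x_j\rangle\le s+\kappa$. Hence $y_if(x)\ge k-n^{o(1)}>0$, and at most $k+n^{o(1)}$ neurons fire. ∎

For small $\eta$, these exponents lie below the curve $\alpha_\theta$. So the radius $o(\sqrt{\log n})$ in Theorem 1.1 cannot be replaced by $O(\sqrt{\log n})$.

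## 7 Conclusion

Near Gaussian initialization, robustly fitting $n$ random points with $n^\beta$ activated neurons requires width $n^{\alpha_\theta(\beta)}$, and any larger exponent suffices. No choice of output weights or search data structure avoids this cost. Moving neurons by a distance comparable to their thresholds does avoid it.

The lower bound allows both layers to be trained, while our matching algorithm trains the output layer. We have not shown that training only the hidden layer, as in [GQSW22], attains the curve. We also leave open the exact curve for regression and for data with constant pairwise correlations.
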